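# Gaussian universality for convex Lipschitz functions of weighted sums: a necessary and sufficient condition on the weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider sums of independent centered random variables bounded by 1, with weights in an arbitrary normed space. We ask when, whatever the laws of the variables, every convex 1-Lipschitz function of the sum has nearly the same mean as for the Gaussian sum with the same covariance. The error is measured against the mean norm of the standard Gaussian sum. We give a necessary and sufficient condition on the weights, with two-sided bounds which do not depend on the space or on the number of terms. The condition involves a variant of Talagrand's chaining functional in which only the $2^j$ largest coordinates are counted at step $j$. For real weights it is the Lindeberg–Feller condition. Its sufficiency extends to suprema over nonconvex sets of weights.

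**Keywords:** Weighted sums; Lindeberg–Feller condition; Universality; Generic chaining; Deviation inequalities.

**AMS MSC 2020:** 60E15; 60B12; 60G15.

## 1 Introduction and previous results

For which weights does a weighted sum of bounded independent random variables behave, to first order, like the Gaussian sum with the same covariance? We study this question for weights in a normed space. Let $X=(X_1,\dots,X_n)$ have independent coordinates, with

$$\mathbb E X_k=0,\qquad |X_k|\le 1\ \text{ almost surely},\qquad v_k:=\operatorname{Var}X_k. \tag{1.1}$$

Let $g$ be a standard Gaussian vector of $\mathbb R^n$ and let $G=(\sqrt{v_k}\,g_k)_k$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell^p$ norm. The letter $C$ denotes a positive universal constant, which may change at each occurrence.

Consider first positive real weights $c=(c_k)$, and let $\sigma^2=\sum_k c_k^2v_k$. In the inequality of Bennett (1962), the correction to the Gaussian exponent is governed by the largest weight. Rio (2015, Theorem 2.1), assuming only $X_k\le1$, obtained a cubic correction:

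$$\mathbb P\big(\langle c,X\rangle>\sigma x(1+A_{3,n}x/2)^{1/3}\big)\le e^{-x^2/2}. \tag{1.2}$$

When all the variances are equal to $v<1$, $A_{3,n}$ is $\|c\|_3^3/|c|^3$ times a function of $v$. Hence $A_{3,n}$ tends to $0$ exactly under the Lindeberg–Feller condition

$$\|c\|_\infty=o(|c|). \tag{1.3}$$

Suppose next that $c_1,\dots,c_n$ belong to a normed space. The relevant object is then the convex set

$$T=\{(\xi(c_1),\dots,\xi(c_n)):\ \xi\text{ a linear form of norm at most }1\}. \tag{1.4}$$

For any nonempty bounded set $T\subset\mathbb R^n$, let $\mathcal C(T)$ be the class of real-valued functions on $\mathbb R^n$ which are suprema of affine functions with slopes in $T$. For the set (1.4), these are exactly the convex 1-Lipschitz functions of $\sum_k x_kc_k$. Define

$$w(T)=\mathbb E\sup_{t\in T}\langle t,g\rangle,\qquad \Delta(T)=\sup_{X}\ \sup_{f\in\mathcal C(T)}|\mathbb Ef(X)-\mathbb Ef(G)|, \tag{1.5}$$

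where $X$ ranges over the vectors satisfying (1.1). One always has $\Delta(T)\le Cw(T)$. The problem is to decide when $\Delta(T)=o(w(T))$. The space may vary with $n$, so there need be no limit law.

Up to multiplicative constants, Gaussian and Rademacher suprema are described by Talagrand's majorizing measure theorem and by the theorem of Bednorz and Latała (2014). Comparisons with constant one are known under sufficient conditions. For a finite set $T$, let $R_p=\max_T\|t\|_p$. Talagrand (2002) proved that, for random signs,

$$\Big|\mathbb E\max_{t\in T}\langle t,X\rangle-w(T)\Big|\le C(R_2R_\infty)^{1/2}(\log\operatorname{card}T)^{3/4}.$$

Sharma (2023) obtained versions involving $R_3$ and $R_4$; see also Chatterjee (2005). Chernozhukov, Chetverikov and Kato (2014) treated suprema of empirical processes by discretization. Chernozhukov, Chetverikov, Kato and Koike (2026) found the optimal rate of Gaussian approximation over rectangles, in terms of the dimension, the Gaussian width and a uniform bound on the summands. These results do not identify the sets of weights for which the approximation holds. The obvious analogue of (1.3), namely $\max_k\|c_k\|=o(w(T))$, is not sufficient (see Section 5).

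Here we give a necessary and sufficient condition for all convex sets $T$, and thus for all normed spaces. Section 2 contains the statements. In Section 3 we prove sufficiency, by chaining a third order expansion in which $\ell^3$ norms play the same role as in (1.2). In Section 4 we prove necessity. The main idea there is that the error in the Gaussian approximation is itself almost superadditive over scales, so that it can drive a partitioning scheme. Section 5 treats an example.

## 2 The main results

An increasing sequence $(\mathcal A_j)_{j\ge0}$ of partitions of $T$ is *admissible* if $\mathcal A_0=\{T\}$ and $\operatorname{card}\mathcal A_j\le2^{2^j}$. Let $A_j(t)$ be the cell of $\mathcal A_j$ containing $t$. Talagrand's functionals are

$$\gamma_\alpha(T,\ell^p)=\inf\ \sup_{t\in T}\ \sum_{j\ge0}2^{j/\alpha}\operatorname{diam}_{\ell^p}A_j(t),$$

the infimum being over admissible sequences. The majorizing measure theorem (Talagrand (2014), Theorem 2.4.1) states that

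$$C^{-1}w(T)\le\gamma_2(T,\ell^2)\le Cw(T). \tag{2.1}$$

For a positive integer $m$, define the norm

$$|x|_{(m)}=\max\{|x_I|:\operatorname{card}I\le m\},$$

where $x_I$ is the restriction of $x$ to the coordinates in $I$. Note that $|x|_{(km)}\le\sqrt k\,|x|_{(m)}$. With $\operatorname{diam}_{(m)}$ the corresponding diameter, set

$$\Gamma(T)=\inf\ \sup_{t\in T}\ \sum_{j\ge0}2^{j/2}\operatorname{diam}_{(2^j)}A_j(t). \tag{2.2}$$

By (2.1), $\Gamma(T)\le Cw(T)$. The ratio of these two quantities controls $\Delta(T)/w(T)$.

**Theorem 2.1.** *Let $T\subset\mathbb R^n$ be a bounded set with at least two points, and let $\kappa=\Gamma(T)/w(T)$. Then*

$$\Delta(T)\le C\kappa^{1/5}w(T). \tag{2.3}$$

*If $T$ is convex, then also*

$$\Delta(T)\ge C^{-1}\kappa^{50}w(T). \tag{2.4}$$

For $\theta\in(0,1)$, let $z^\theta=(\delta_kg_k)_k$, where the $\delta_k$ are independent Bernoulli variables with mean $\theta$, independent of $g$.

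**Theorem 2.2.** *Let $T_n\subset\mathbb R^n$ be bounded convex sets with at least two points, and let $w_n=w(T_n)$. As $n\to\infty$, the following statements are equivalent.*

*(i) $\Gamma(T_n)=o(w_n)$.*

*(ii) $\Delta(T_n)=o(w_n)$.*

*(iii) For every sub-Gaussian law with mean $0$ and variance $1$, if the $X_k$ are independent with this law, then $\sup_{f\in\mathcal C(T_n)}|\mathbb Ef(X)-\mathbb Ef(g)|=o(w_n)$.*

*(iv) There is $L\ge1$ such that, for every $\theta\in(0,1)$, $\sup_{f\in\mathcal C(T_n)}\big(\mathbb Ef(z^\theta/\sqrt\theta)-\mathbb Ef(Lg)\big)=o(w_n)$.*

The upper bound also gives a deviation inequality with the exact Gaussian mean and variance terms.

**Corollary 2.3.** *Assume (1.1). Let $T$ be bounded and $f\in\mathcal C(T)$. For $x>0$, set $\sigma^2=\sup_T\sum_kv_kt_k^2$, $R=\sup_T|t|$ and $R(x)=\sup_T|t|_{(\lceil x^2\rceil)}$. Then*

$$\mathbb P\Big(f(X)>\mathbb Ef(G)+\sigma x+C\big(\Gamma(T)+xR(x)\big)^{1/5}\big(w(T)+xR\big)^{4/5}\Big)\le100\,e^{-x^2/2}. \tag{2.5}$$

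**Remark 2.1.** For real weights, the set (1.4) is the segment $[-c,c]$. Then $\Gamma(T)$ is of order $\|c\|_\infty$, and (i) is (1.3). In general, $|x|_{(m)}\le m^{1/6}\|x\|_3$, whence

$$\Gamma(T)\le\gamma_{3/2}(T,\ell^3). \tag{2.6}$$

Thus the cubic condition $\gamma_{3/2}(T_n,\ell^3)=o(w_n)$ plays the role of Lyapunov's condition. For $T=\{c\}$, a fixed common variance $v<1$ and $x\ge1$, the remainder in (2.5) is $o(\sigma x)$ when $xA_{3,n}\to0$. This is the same range as in (1.2), which is much sharper in that case.

**Remark 2.2.** The implication from (iv) to (iii) is a self-improvement. A one-sided comparison, valid only up to a constant and only for sparse Gaussian laws, forces asymptotic equality for all sub-Gaussian laws.

**Remark 2.3.** The exponents $1/5$ and $50$ are not claimed to be optimal. Necessity is proved only for convex sets, and it concerns all the laws and all the functions of $\mathcal C(T)$ together. Since these functions are Lipschitz, (i) is also necessary for the existence, for all laws, of couplings of the two sums with mean error $o(w_n)$ in norm. We do not prove that (i) produces such couplings.

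The proofs rest on Propositions 3.1 and 4.1 below. We will use the fact that $\mathcal C(T)$ is invariant under $f\mapsto f(b\,\cdot)/b$ for $b>0$.

**Proof of Theorem 2.1.** Inequality (2.3) is Proposition 3.1 with $Y=G$. To prove (2.4), let $\varepsilon_k=\operatorname{sign}g_k$ and $X_k=\delta_k\varepsilon_k$. Conditionally on $\delta$, the Gaussian counterpart of $X$ is $z^\theta$. Unconditionally, it is $\sqrt\theta g$. Therefore

$$\mathbb Ef(z^\theta)-\mathbb Ef(\sqrt\theta g)\le2\Delta(T)\quad\text{for } f\in\mathcal C(T).$$

Proposition 4.1 with $L=1$ now gives $\Gamma(T)\le C\eta\, w(T)+C\eta^{-49}\Delta(T)$ for all $\eta\in(0,1]$. Taking for $\eta$ a small universal multiple of $\kappa$ yields (2.4). □

**Proof of Theorem 2.2.** Statements (i) and (ii) are equivalent by Theorem 2.1. Proposition 3.1, applied to $X/b$ and $g/b$ with $b$ large enough, shows that (i) implies (iii). Next, (iii) implies (iv) with $L=1$. Finally, under (iv), Proposition 4.1 gives $\limsup_n\Gamma(T_n)/w_n\le C\eta$ for every $\eta\in(0,1]$, which is (i). □

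**Proof of Corollary 2.3.** We may assume $x\ge3$. Let $y=x-3/x$ and $N=\lfloor e^{y^2/2}\rfloor$. Then $y+2/y\le x$ and $N\ge\frac12e^{x^2/2-3}$. Let $T'\subset(\mathbb R^n)^N$ consist of the origin and of one copy of $T$ in each factor. Gaussian concentration gives $w(T')\le w(T)+CxR$.

Let $j_0$ be the least integer with $2^{2^{j_0}}\ge N+1$, so that $2^{j_0}\le Cx^2$. Given an admissible sequence $(\mathcal A_j)$ for $T$, partition $T'$ trivially for $j\le j_0$. For $j>j_0$, use the origin and the copies of the cells of $\mathcal A_{j-1}$. This shows that $\Gamma(T')\le C(\Gamma(T)+xR(x))$.

Apply (2.3) on $T'$ to the function $\max_{i\le N}\big(f(x^i)-\mathbb Ef(G)-\sigma y\big)_+$. By Gaussian concentration, its mean at independent copies of $G$ is at most $N\sigma e^{-y^2/2}/y\le\sigma/y$. Hence, at independent copies of $X$, it exceeds $2\sigma/y+2\Delta(T')$ with probability at most $1/2$. By independence,

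$$\mathbb P\big(f(X)>\mathbb Ef(G)+\sigma x+2\Delta(T')\big)\le(\log2)/N,$$

and (2.5) follows. □

## 3 Upper bound on $\Delta$: arbitrary sets of weights

The result of this section requires neither convexity of $T$ nor boundedness of the variables.

**Proposition 3.1.** *Let $X$ and $Y$ each have independent centered coordinates, with $\mathbb EX_k^2=\mathbb EY_k^2$ for all $k$. Suppose that $\mathbb P(|X_k|>u)$ and $\mathbb P(|Y_k|>u)$ are at most $2e^{-u^2/2}$ for all $u\ge0$. Then, for any bounded set $T$ and any $f\in\mathcal C(T)$,*

$$|\mathbb Ef(X)-\mathbb Ef(Y)|\le C\,\Gamma(T)^{1/5}w(T)^{4/5}.$$

We smooth the maximum with one temperature for each cell of an admissible sequence. A single temperature is used in Talagrand (2002) and Chatterjee (2005). Nested soft maxima are familiar from the theory of spin glasses, see Guerra (2003).

**Lemma 3.2.** *Let $U\subset\mathbb R^n$ be finite, $f\in\mathcal C(U)$, $\tau>0$ and $D=\gamma_{3/2}(U,\ell^3)$. There is a smooth function $F$ such that, everywhere on $\mathbb R^n$,*

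$$0\le F-f\le C\tau D\qquad\text{and}\qquad\sum_k|\partial_k^3F|\le CD/\tau^2.$$

**Proof of Lemma 3.2.** After removing the unused slopes, we can write $f(x)=\max_{u\in U}(\langle u,x\rangle+\mu(u))$. Let $d_A$ denote the $\ell^3$ diameter of a set $A$. Choose an admissible sequence, ending with singletons, such that $\sum_j2^{2j/3}d_{A_j(u)}\le2D$ for all $u$.

For a singleton $A=\{u\}$, put $F_A(x)=\langle u,x\rangle+\mu(u)$. For any other cell $A\in\mathcal A_j$, put

$$F_A=\frac1{\beta_A}\log\sum_Be^{\beta_AF_B},\qquad\beta_A=\frac{2^{j/3}}{\tau d_A},$$

where $B$ runs over the cells of $\mathcal A_{j+1}$ contained in $A$. Let $F$ be the function attached to the cell of $\mathcal A_0$. Since

$$0\le F_A-\max_BF_B\le2^{j+1}/\beta_A=2\tau\,2^{2j/3}d_A,$$

the first assertion follows by summing along the chains of cells.

Let $p_B=e^{\beta_A(F_B-F_A)}$, and let primes denote derivatives in $x_k$. Then $F_A'=\sum_Bp_BF_B'$ and

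$$F_A''=\sum_Bp_B\big(F_B''+\beta_A(F_B'-F_A')^2\big),$$

$$F_A'''=\sum_Bp_B\big(F_B'''+3\beta_A(F_B'-F_A')F_B''+\beta_A^2(F_B'-F_A')^3\big).$$

Fix $x$, and consider the random chain $A_0\supset A_1\supset\cdots$ with transition probabilities $p_B$, stopped at the first singleton. Write $\mathbf E$ for the average over this chain, $\beta_j=\beta_{A_j}$ and $h_j=\nabla F_{A_{j+1}}-\nabla F_{A_j}$. Iterating the above identities gives

$$\partial_k^3F=\mathbf E\Big(\sum_j\beta_j^2h_{j,k}^3+3\sum_{i<j}\beta_i\beta_jh_{i,k}h_{j,k}^2\Big).$$

Both gradients in $h_j$ lie in the convex hull of $A_j$, so $\|h_j\|_3\le d_{A_j}$. By Hölder's inequality,

$$\sum_k|\partial_k^3F|\le3\,\mathbf E\sum_{i\le j}\beta_id_{A_i}\,\beta_jd_{A_j}^2=\frac3{\tau^2}\,\mathbf E\sum_{i\le j}2^{(i+j)/3}d_{A_j}\le\frac{CD}{\tau^2}.\qquad\square$$

**Proof of Proposition 3.1.** The function $f$ is a countable supremum of affine functions, and both $\Gamma$ and $w$ are monotone under inclusion. By monotone convergence, we may assume that $T$ is finite, with at least two points. Write $\Gamma=\Gamma(T)$ and $w=w(T)$.

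We first split the weights. Take nearly optimal admissible sequences for (2.1) and (2.2), form their common refinement and shift the index by one. We obtain an admissible sequence, which we may suppose to end with singletons, such that for all $t$,

$$\sum_j2^{j/2}\operatorname{diam}_{\ell^2}A_j(t)\le Cw,\qquad\sum_j2^{j/2}\operatorname{diam}_{(2^j)}A_j(t)\le C\Gamma.$$

Choose a point $t_A$ in each cell $A$. Since the variables are centered, we may translate $T$ so that the point chosen at level $0$ is the origin. For $j\ge1$, write

$$t_{A_j(t)}-t_{A_{j-1}(t)}=a_j(t)+b_j(t),$$

where $b_j(t)$ retains the $2^{j-1}$ coordinates of largest modulus (all of them if $2^{j-1}\ge n$). The pair $(a_j,b_j)$ takes at most $2^{2^j}$ values, and $\|a_j\|_\infty\le2^{-(j-1)/2}|b_j|$. Consequently

$$\sum_j2^{j/2}|b_j(t)|\le C\Gamma,\qquad\sum_j2^j\|a_j(t)\|_\infty\le C\Gamma,\qquad\sum_j2^{j/2}|a_j(t)|\le Cw. \tag{3.1}$$

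Set $a=\sum_ja_j$, $b=\sum_jb_j$ and $U=a(T)$, so that $t=a(t)+b(t)$. From $\|a_j\|_3\le\|a_j\|_\infty^{1/3}|a_j|^{2/3}$ and Hölder's inequality,

$$\sum_j2^{2j/3}\|a_j(t)\|_3\le C\Gamma^{1/3}w^{2/3}.$$

By Theorem 2.3.1 in Talagrand (2014), if $U_j\subset U$ are sets with $\operatorname{card}U_0=1$ and $\operatorname{card}U_j\le2^{2^j}$, then

$$\gamma_{3/2}(U,\ell^3)\le C\sup_{u\in U}\sum_j2^{2j/3}\operatorname{dist}_{\ell^3}(u,U_j). \tag{3.2}$$

Form $U_j$ by choosing a nearest point of $U$ for each value of $a_1+\dots+a_j$. Then $\operatorname{dist}_{\ell^3}(a(t),U_j)\le2\sum_{i>j}\|a_i(t)\|_3$, and therefore

$$D:=\gamma_{3/2}(U,\ell^3)\le C\Gamma^{1/3}w^{2/3}. \tag{3.3}$$

Next, let $q\in(0,1]$, and let $\xi$ have independent centered coordinates with $\mathbb P(|\xi_k|>u)\le4qe^{-u^2/8}$. By the sub-Gaussian and Bernstein inequalities, for any vector $h$ and any $y\ge1$,

$$|\langle h,\xi\rangle|\le C\min\big(\sqrt y\,|h|,\ \sqrt{qy}\,|h|+y\|h\|_\infty\big)$$

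with probability at least $1-2e^{-y}$. Apply this with $y=u2^j$, $u\ge2$, to all the values of $a_j$ and $b_j$. The total exceptional probability is at most $Ce^{-u}$. Using (3.1) and integrating in $u$, we get

$$\mathbb E\max_t|\langle b(t),\xi\rangle|\le C\Gamma,\qquad\mathbb E\max_t|\langle a(t),\xi\rangle|\le C(\sqrt q\,w+\Gamma). \tag{3.4}$$

Let $f_1\in\mathcal C(U)$ be obtained from $f$ by replacing each slope $t$ with $a(t)$. Let $\tilde X$ be obtained from $X$ by replacing each coordinate, independently and with probability $q$, with an independent standard Gaussian variable. Use the first bound in (3.4) for $\xi=X$ (with parameter $1$), and the second for $\xi=\tilde X-X$. This gives

$$|\mathbb Ef(X)-\mathbb Ef_1(\tilde X)|\le C(\sqrt q\,w+\Gamma). \tag{3.5}$$

The same holds for $Y$ and the analogous vector $\tilde Y$.

It remains to compare $\tilde X$ and $\tilde Y$. We use a randomized form of Lindeberg's method (compare Deng and Zhang (2020)). Let $F$ be given by Lemma 3.2 for $f_1$, with $\tau=q^{-1/3}$. The tail assumption gives $\frac12\mathbb E(|X_k|-|u|)_+^2\le2e^{-u^2/2}$, and likewise for $Y_k$. The first two moments agree, so Taylor's formula at $0$ shows that, for any function $\phi$ of one variable with a bounded continuous third derivative,

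$$|\mathbb E\phi(X_k)-\mathbb E\phi(Y_k)|\le4\int|\phi'''(u)|e^{-u^2/2}\,du. \tag{3.6}$$

For $s\in[0,1]$, let $\nu_s$ be the product over $k$ of the laws

$$(1-q)\big((1-s)\mathcal L(X_k)+s\mathcal L(Y_k)\big)+q\,\mathcal N(0,1).$$

Each factor dominates $q\,\mathcal N(0,1)$. Differentiating the product and applying (3.6) in each coordinate, we find

$$\Big|\frac d{ds}\int F\,d\nu_s\Big|\le\frac Cq\int\sum_k|\partial_k^3F|\,d\nu_s\le CDq^{-1/3}.$$

Hence $|\mathbb Ef_1(\tilde X)-\mathbb Ef_1(\tilde Y)|\le CDq^{-1/3}$. Together with (3.3) and (3.5), this yields

$$|\mathbb Ef(X)-\mathbb Ef(Y)|\le C\big(\Gamma+q^{1/2}w+q^{-1/3}\Gamma^{1/3}w^{2/3}\big).$$

Since $\Gamma\le Cw$, the choice $q=\min(1,(\Gamma/w)^{2/5})$ completes the proof. □

## 4 Lower bound on $\Delta$: convex sets of weights

Throughout this section, $0<\eta\le1\le L$, and

$$K=C_0L^3\eta^{-8},\qquad\theta=K^{-5},\qquad\lambda=L\sqrt\theta,\qquad z=z^\theta.$$

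Here $C_0$ is a large universal constant, on which the constants $C$ in the proofs of this section do not depend. Note that $K\ge C_0$, $L\le K^{1/3}$, $\eta\ge K^{-1/8}$ and $\lambda\le1$. For a nonempty bounded set $A$, define

$$\Psi(A)=\sup\{\mathbb Ef(z)-\mathbb Ef(\lambda g):\ f\in\mathcal C(\operatorname{conv}A)\}.$$

The functional $\Psi$ is finite, nonnegative, monotone under inclusion, translation invariant and positively homogeneous.

**Proposition 4.1.** *For any nonempty bounded convex set $T$,*

$$\Gamma(T)\le C\eta\,w(T)+CK^6(\log K)\,\Psi(T).$$

The proof follows the pattern of Talagrand's proof of (2.1): a minoration at one scale, a growth property, and a partitioning argument. We begin with the minoration.

**Lemma 4.2.** *Let $m$ be a positive integer, and let $S$ be a set of $16^m$ points with $|t|\le\sqrt m$ for all $t\in S$. Suppose that $|s-t|_{(m)}\ge\eta\sqrt m$ for all distinct $s,t\in S$. Then $\Psi(S)\ge K^{-6}m$.*

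**Proof of Lemma 4.2.** Let $M=\eta^2K^4$. We distinguish two cases, according to whether one small set of coordinates separates many points.

*First case: there are a set $I$ with $\operatorname{card}I\le Mm$ and $2^m$ points of $S$ whose restrictions to $I$ are at mutual Euclidean distances at least $\eta\sqrt m/2$.*

Sudakov's minoration states that $N$ points at mutual distances at least $r$ have Gaussian width at least $r\sqrt{\log N}/C$ (Ledoux and Talagrand (1991), Theorem 3.18). Thus $\mathbb E\max_S\langle t_I,g\rangle\ge\eta m/C$.

Let $u=5\sqrt{\log K}$, so that $\mathbb E(g_1^2\mathbf 1_{|g_1|>u})\le CK^{-6}$. By the Cauchy–Schwarz inequality, the terms with $|g_k|>u$ contribute at most $Cm(MK^{-6})^{1/2}=C\eta m/K$ to the expected maximum. Applying the contraction principle to the other terms, we obtain, with $\varepsilon_k=\operatorname{sign}g_k$,

$$b:=\mathbb E\max_{t\in S}\langle t_I,\varepsilon\rangle\ge\frac{\eta m}{C\sqrt{\log K}}.$$

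Let $Z\in S$ be a maximizer, chosen as a function of $\varepsilon_I$. Let $\zeta=(\delta_k\varepsilon_k)_{k\in I}$, let $p(\cdot)$ be its probability mass function, and set $V(\zeta)=\mathbb E(Z\mid\zeta)-\mathbb EZ$. We claim that

$$\mathbb E\langle V(\zeta),z\rangle=\sqrt{2/\pi}\,\theta b,\qquad\mathbb E|V(\zeta)|^2\le\theta m,\qquad\mathbb E\log\frac1{p(\zeta)}\le C\theta Mm\log K. \tag{4.1}$$

The identity holds because $\mathbb E(z_k\mid\zeta)$ equals $\sqrt{2/\pi}\,\zeta_k$ for $k\in I$, and vanishes otherwise. For the second bound, expand $Z=\sum_{J\subset I}\hat Z_J\prod_{k\in J}\varepsilon_k$. Then $V(\zeta)=\sum_{J\ne\emptyset}\hat Z_J\prod_{k\in J}\zeta_k$, so that

$$\mathbb E|V(\zeta)|^2=\sum_{J\ne\emptyset}\theta^{\operatorname{card}J}|\hat Z_J|^2\le\theta\,\mathbb E|Z|^2.$$

The last bound holds because each $\zeta_k$ has entropy at most $\theta\log(2e/\theta)$.

Put $a=\lambda/\sqrt M$ and

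$$f(x)=\langle\mathbb EZ,x\rangle+\max_y\Big(\langle V(y),x\rangle-\frac{\lambda^2}{2a}|V(y)|^2+a\log p(y)\Big),$$

where $y$ runs over the values of $\zeta$. The slopes of $f$ are conditional expectations of $Z$, so $f\in\mathcal C(\operatorname{conv}S)$. By Jensen's inequality,

$$\mathbb Ef(\lambda g)\le a\log\sum_yp(y)\,\mathbb E\exp\Big(\frac\lambda a\langle V(y),g\rangle-\frac{\lambda^2}{2a^2}|V(y)|^2\Big)=0.$$

On the other hand, choosing $y=\zeta$ and using (4.1),

$$\mathbb Ef(z)\ge\theta m\Big(\frac\eta{C\sqrt{\log K}}-C\lambda\sqrt M\log K\Big).$$

Now $\lambda\sqrt M=L\eta K^{-1/2}\le\eta K^{-1/6}$. For $C_0$ large enough, it follows that $\Psi(S)\ge\theta\eta m/(C\sqrt{\log K})\ge K^{-6}m$.

*Second case: there is no such set $I$.* We will prove that

$$\mathbb E\max_{t\in S}\langle t,z\rangle\ge\eta^4m/(CK^2). \tag{4.2}$$

This is enough. Indeed $\lambda w(S)\le\lambda m\sqrt{2\log16}\le3LK^{-5/2}m$, and $\eta^4\sqrt K/L\ge\sqrt{C_0}$. So, for $C_0$ large, the function $\max_S\langle t,\cdot\rangle$ gives $\Psi(S)\ge\eta^4m/(CK^2)\ge K^{-6}m$.

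To prove (4.2), we may assume that $\mathbb E\max_S\langle t,Kz\rangle\le m/2$. For $s\in[\frac12,1]$, let $x^s=(sK\delta_k^sg_k)_k$, where the $\delta_k^s$ are independent Bernoulli variables with mean $s\theta$, independent of $g$. Define

$$F(x)=\log\Big(16^{-m}\sum_{t\in S}e^{\langle t,x\rangle}\Big),\qquad\varphi(s)=\mathbb EF(x^s).$$

Jensen's inequality and the contraction principle give

$$0\le\varphi(s)\le\mathbb E\max_S\langle t,x^s\rangle\le\mathbb E\max_S\langle t,Kz\rangle\le m/2. \tag{4.3}$$

Let $\pi$ be the random probability measure on $S$ proportional to $e^{\langle t,x^s\rangle}$. By (4.3) and Markov's inequality, the event

$$\Omega=\{\max_S\langle t,x^s\rangle-F(x^s)\le m\}$$

has probability at least $1/2$. On $\Omega$, every point has $\pi$-mass at most $(e/16)^m\le4^{-m}$. Set

$$I=\{k:\pi(t_k^2)>1/M\},\qquad e_k=\pi\big(t_k^2\mathbf 1_{|t_k|>\eta/8}\big).$$

Then $\operatorname{card}I\le Mm$. The points of $S$ with $|t_{I^c}|_{(m)}\le\eta\sqrt m/4$ have restrictions to $I$ at mutual distances at least $\eta\sqrt m/2$. Hence there are fewer than $2^m$ of them, and on $\Omega$ their total mass is at most $1/2$. Every other point satisfies

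$$\sum_{k\notin I}t_k^2\mathbf 1_{|t_k|>\eta/8}\ge\frac{\eta^2m}{16}-\frac{\eta^2m}{64}\ge\frac{\eta^2m}{32}.$$

Therefore

$$\mathbb E\sum_{k\notin I}e_k\ge\eta^2m/128. \tag{4.4}$$

We now differentiate $\varphi$. The scale factor is handled by Gaussian integration by parts, and the Bernoulli parameter by differentiating the product measure. With $\mathbb E'$ the expectation over an independent standard Gaussian variable $g'$,

$$\varphi'(s)=\mathbb E\sum_k\Big(\delta_k^s\,sK^2\operatorname{Var}_\pi(t_k)+(1-\delta_k^s)\frac\theta{1-s\theta}\,\mathbb E'\log\pi\big(e^{sKg't_k}\big)\Big). \tag{4.5}$$

All the terms are nonnegative. Fix $k\notin I$, and let $\bar t_k=t_k-\pi(t_k)$. Since $|\pi(t_k)|\le M^{-1/2}\le\eta/16$, we have $|\bar t_k|\ge|t_k|/2$ whenever $|t_k|>\eta/8$. Thus

$$\operatorname{Var}_\pi(t_k)\ge e_k/4,\qquad\pi(\bar t_k^{\,4})\ge\eta^2e_k/1024.$$

For real $y$, both $\pi(e^{y\bar t_k})$ and $\pi(e^{-y\bar t_k})$ are at least $1$. Their product is therefore at least

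$$2\pi(\cosh y\bar t_k)-1\ge1+y^4\pi(\bar t_k^{\,4})/12.$$

Using the symmetry of $g'$, restricting to $|g'|\ge1$ and recalling that $Me_k\le1$, we get

$$\mathbb E'\log\pi\big(e^{sKg't_k}\big)\ge C^{-1}\log(1+Me_k/C)\ge Me_k/C.$$

Since $\theta M=\eta^2/K\le K^2$, the term of index $k$ in (4.5) is at least $\eta^2e_k/(CK)$, whatever the value of $\delta_k^s$. By (4.4), $\varphi'(s)\ge\eta^4m/(CK)$ on $[\frac12,1]$. Integrating and using (4.3), we obtain (4.2). □

The second lemma shows that errors made at different scales add up.

**Lemma 4.3.** *Let $N\ge2$, let $A_1,\dots,A_N$ be sets of Euclidean diameter at most $\rho$, and let $t_i\in A_i$. Then, for a universal constant $C_1$,*

$$\Psi\Big(\bigcup_iA_i\Big)\ge\Psi(\{t_1,\dots,t_N\})+\min_i\Psi(A_i)-C_1\rho\sqrt{\log N}.$$

**Proof of Lemma 4.3.** We use two classical facts (Ledoux (2001), Corollaries 2.6 and 4.10). A $\rho$-Lipschitz function of $g$ deviates from its mean by more than $\rho u$ with probability at most $Ce^{-u^2/C}$. The same holds for a convex $\rho$-Lipschitz function of independent variables with values in $[0,1]$.

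These facts give the same bound for $h(z)$ when $h$ is convex and $\rho$-Lipschitz. Indeed, the function $H(y)=\mathbb Eh((y_kg_k)_k)$ is convex and $\rho$-Lipschitz. The first fact applies to $h(z)-H(\delta)$ conditionally on $\delta$, and the second applies to $H(\delta)$.

Fix $\epsilon>0$. For each $i$, choose $f_i\in\mathcal C(\operatorname{conv}A_i)$, adjusted by an additive constant, such that

$$\mathbb Ef_i(\lambda g)=0,\qquad\mathbb Ef_i(z)\ge\Psi(A_i)-\epsilon.$$

The functions $h_i=f_i-\langle t_i,\cdot\rangle$ are convex and $\rho$-Lipschitz, and have the same means as the $f_i$. Hence

$$\mathbb E\max_ih_i(\lambda g)\le C\rho\sqrt{\log N},\qquad\mathbb E\min_ih_i(z)\ge\min_i\Psi(A_i)-\epsilon-C\rho\sqrt{\log N}. \tag{4.6}$$

Any $f_0\in\mathcal C(\operatorname{conv}\{t_1,\dots,t_N\})$ has the form $f_0(x)=\sup_\alpha\big(\sum_ip_{\alpha,i}\langle t_i,x\rangle+\mu_\alpha\big)$, where the $p_\alpha$ are probability vectors. The function

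$$f=\sup_\alpha\Big(\sum_ip_{\alpha,i}f_i+\mu_\alpha\Big)$$

belongs to $\mathcal C(\operatorname{conv}\bigcup_iA_i)$, and $f_0+\min_ih_i\le f\le f_0+\max_ih_i$. Use the lower bound at $z$ and the upper bound at $\lambda g$, and apply (4.6). The lemma follows by taking the supremum over $f_0$ and letting $\epsilon\to0$. □

**Proof of Proposition 4.1.** By (2.1), there is an admissible sequence $(\mathcal A_j)$ such that, with $r_j(t)=\operatorname{diam}_{\ell^2}A_j(t)$,

$$\sum_j2^{j/2}r_j(t)\le Cw(T)\quad\text{for all }t\in T. \tag{4.7}$$

Let $\ell$ be the least integer with $2^{\ell/2}\ge K^6/\eta$, so that $\ell\le C\log K$. Say that $t$ is *good at level $j$* if

$$r_{j+\ell}(t)\le\frac{r_j(t)}{4C_1K^6}\qquad\text{and}\qquad\Psi(A_{j+\ell}(t))>\Psi(A_j(t))-\frac{2^{j/2}r_j(t)}{2K^6}, \tag{4.8}$$

and *bad* otherwise.

Fix $t$. By (4.7), the sum of $2^{j/2}r_j(t)$ over the levels at which the first condition fails is at most $CK^62^{-\ell/2}w(T)\le C\eta w(T)$. The sequence $\Psi(A_j(t))$ is nonnegative and nonincreasing. By telescoping, the corresponding sum for the second condition is at most $2K^6\ell\,\Psi(T)$. Thus

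$$\sum_{j:\ t\text{ bad at level }j}2^{j/2}r_j(t)\le C\eta\,w(T)+2K^6\ell\,\Psi(T). \tag{4.9}$$

Let $A\in\mathcal A_j$ have Euclidean diameter $r>0$, and let $m=2^j$. We claim that $A$ does not contain $16^m$ points $t_i$, good at level $j$, at mutual distances at least $\eta r$ for $|\cdot|_{(m)}$. Otherwise Lemma 4.2, applied to the points $\sqrt m\,(t_i-t_1)/r$, would give $\Psi(\{t_i\})\ge K^{-6}r\sqrt m$. Apply Lemma 4.3 to the subsets $A_{j+\ell}(t_i)$ of $A$. Since $\log16^m\le4m$, it follows from (4.8) that

$$\Psi(A)>\frac{r\sqrt m}{K^6}+\Big(\Psi(A)-\frac{r\sqrt m}{2K^6}\Big)-\frac{r\sqrt m}{2K^6}=\Psi(A),$$

which is impossible.

The good points of $A$ can therefore be split into fewer than $16^m$ sets with $\operatorname{diam}_{(m)}$ at most $2\eta r$. Put the bad points of $A$ in one further set. Doing this in each cell of positive diameter, we obtain a partition $\mathcal B_j$ of $T$ with at most $2^{5\cdot2^j}$ cells. By (4.7) and (4.9),

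$$\Sigma:=\sup_t\sum_j2^{j/2}\operatorname{diam}_{(2^j)}B_j(t)\le C\eta\,w(T)+2K^6\ell\,\Psi(T).$$

The common refinement of $\mathcal B_0,\dots,\mathcal B_j$ has at most $2^{2^{j+4}}$ cells. Use it at level $j+4$ in (2.2), and use the trivial partition at the first four levels. Since $|x|_{(16m)}\le4|x|_{(m)}$,

$$\Gamma(T)\le16\,\Sigma+15\operatorname{diam}_{(1)}T.$$

Finally, the projection of the convex set $T$ on any coordinate axis is an interval. The partition $\mathcal B_0$ covers it by at most $32$ sets of diameter at most $\Sigma$. Hence $\operatorname{diam}_{(1)}T\le32\,\Sigma$, and the proposition follows. □

## 5 An example

We compute the criterion for random Walsh polynomials. Let $n\ge2$ be a power of two, and let $c_1,\dots,c_n$ be the columns of an $n\times n$ Hadamard matrix, with entries $\pm1$. For $2\le p\le\infty$, view them in the space $L^p$ of the uniform probability on $n$ points. Let $T^p$ be the corresponding set (1.4).

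Then $T^2$ is the Euclidean unit ball, $T^\infty$ is the symmetric convex hull of the rows, and $T^2\subset T^p\subset T^\infty$. The coordinates of $\sum_kg_kc_k$ are independent with variance $n$, so $w(T^p)$ is of order $\sqrt{n\min(p,\log n)}$. We claim that

$$\sqrt n/2\le\Gamma(T^p)\le C\sqrt n. \tag{5.1}$$

For the lower bound, consider the level $2^j=n$. Comparing volumes shows that any partition of $T^2$ into at most $2^n$ cells has a cell of Euclidean diameter at least $1/2$.

For the upper bound, we use Maurey's entropy estimate (Carl (1985), Proposition 1). For $m\le n$, the symmetric convex hull of $n$ vectors of $\ell^3$ of norm $\rho$ is covered by $2^m$ balls of radius $C\rho\sqrt{\log(2n/m)/m}$. Here $\rho=n^{1/3}$. For $m>n$, subdividing the balls obtained at $m=n$ gives the radius $Cn^{-1/6}2^{-m/n}$. By (2.6) and (3.2), with $m$ running over the powers of two,

$$\Gamma(T^\infty)\le C\sum_{m\le n}n^{1/3}m^{1/6}\sqrt{\log(2n/m)}+C\sum_{m>n}m^{2/3}n^{-1/6}2^{-m/n}\le C\sqrt n.$$

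This proves (5.1).

Consequently $\kappa$ is of order $\min(p,\log n)^{-1/2}$. By Theorem 2.1, for any sequence $p_n\in[2,\infty]$,

$$\Delta(T^{p_n})=o\big(w(T^{p_n})\big)\quad\text{if and only if}\quad p_n\to\infty.$$

The scalar conditions do not detect this transition. For every $p$, each coordinate of the sum has cubic ratio $n^{-1/2}$ in (1.2), and $\max_k\|c_k\|/w(T^p)\le Cn^{-1/2}$.
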